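\documentclass[conference,letterpaper]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}
\newcommand{\E}{\mathrm E}
\newcommand{\SNR}{\mathsf{SNR}}

\begin{document}
\title{A Short Proof of the Scaling Law for the Optimal Loading Factor in Receiver Quantization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a complex Gaussian channel with a fixed nonzero gain, an i.i.d. Gaussian codebook, a $2K$-level mid-rise uniform quantizer in each receiver branch, and a scaled nearest neighbor decoder.
Zhou, Pang, and Zhang showed that, as $K\to\infty$, the loading factor maximizing the generalized mutual information (GMI) is asymptotic to $2\sqrt{\ln(2K)}$, and that the root of an explicit equation approximates it with vanishing error.
We give a short proof of both results, which neither differentiates the GMI nor expands a sum over quantization cells.
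The main observation is that a familiar approximation of the mean square error, namely uniform quantization noise plus clipping error, is in this setting a lower bound at every step size.
Since this bound is strongly convex, one comparison locates the optimal loading factor to within a relative error of $\sqrt{3/K}$ for every $K\ge2$.
\end{abstract}

\section{Introduction}

A digital receiver must match the level of the incoming signal to the range of its analog-to-digital converter.
Too narrow a range clips the signal and causes \emph{overload distortion}; too wide a range spreads the levels apart and causes \emph{granular distortion}.
For a uniform quantizer with $2K$ levels and normalized step size $\ell$, the balance is set by the \emph{loading factor} $L=K\ell$.
How should $L$ grow with the resolution?

In source quantization the criterion is the mean square error (MSE).
Hui and Neuhoff \cite{HN} answered the question for several classes of densities, obtaining $2\sqrt{\ln(2K)}$ in the Gaussian case.
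In applications one often replaces the MSE by $\ell^2/12$ plus a clipping term and minimizes this approximation; see, e.g., \cite{Banner,KLB}.

In communication the criterion is an achievable rate.
For a Gaussian codebook and a nearest neighbor decoder, Zhang \cite{Zhang12} expressed the generalized mutual information (GMI) through an input-output correlation coefficient.
Building on this, Zhou, Pang, and Zhang \cite[Theorems 4 and 5]{ZPZ} showed that the GMI-maximizing loading factor $L^*$ also follows the law $2\sqrt{\ln(2K)}$, and gave an estimate of $L^*$ with vanishing error.
They write the GMI in terms of two sums over the cells, infer $L^*\to\infty$ and $L^*/K\to0$ from two preliminary limit theorems, and differentiate to get a stationarity condition.
They then insert Euler-Maclaurin expansions of both sums and solve the resulting relation asymptotically.
The expansions are applied on the unknown, growing interval $[0,L^*]$, so a full account must also control their remainders uniformly.
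The same authors later showed that the MSE-optimal loading factor maximizes the GMI \cite{ZPZ2}.
This offers a second route, in which the asymptotic analysis is left to the general theory of \cite{HN}.\footnote{The results of \cite{HN} are described following \cite{ZPZ}, and that of \cite{ZPZ2} from memory; we have not compared our arguments with the texts of these two papers. Neither is used in our proofs.}

In this paper we prove both theorems of \cite{ZPZ} without any of this asymptotic machinery.
We show that the engineering approximation mentioned above \emph{never exceeds} the MSE, whatever the step size.
Its error therefore has to be bounded at only one point, its own minimizer, and nothing needs to be known about $L^*$ in advance.
Convexity then confines $L^*$ to an explicit interval for every $K\ge2$.
The only research result we import is the GMI formula of \cite{Zhang12}, which serves, as in \cite{ZPZ}, to write down the function being maximized.

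The tools are classical.
The agreement of the two criteria (Lemma 1) is the result of \cite{ZPZ2}.
We prove it by one step of Lloyd's alternation between levels and thresholds \cite{Lloyd}; similar links between maximal correlation and rescaled rounding are known for the quantization of embedding vectors \cite{Gao,Gain}.
The Fourier series for the error of an unbounded quantizer belongs to the statistical theory of quantization \cite{SS,WKL}.
Our contribution is to combine it with a pointwise inequality to get a global lower bound (Lemma 2), and to locate the optimum from that bound.

Sec. II fixes the model, and Sec. III reduces the GMI to the MSE.
Sec. IV-A bounds the MSE, Sec. IV-B proves the theorems, and Sec. V concludes.

\emph{Notation}:
Throughout, $W$ is a standard normal variable with density $\phi$ and tail function $Q$.
We write $t_+=\max(t,0)$, and $f\sim g$ if $f/g\to1$.

\section{System Model}

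We use the model of \cite{ZPZ}.
The symbols $X_n(m)$, $n=1,\dots,N$, of the codeword for message $m$ are independent and identically distributed (i.i.d.) as $\mathcal N_{\mathbb C}(0,\sigma_x^2)$.
Dropping the time index, the front-end observes $V=hX+Z$, where $h\neq0$ is fixed and the i.i.d. noise $Z\sim\mathcal N_{\mathbb C}(0,\sigma^2)$ is independent of the input.
Let $\SNR=|h|^2\sigma_x^2/\sigma^2\in(0,\infty)$.
With $2\sigma_v^2=|h|^2\sigma_x^2+\sigma^2$, we have $V=\sigma_v(W_1+\mathrm jW_2)$ for independent standard normal $W_1,W_2$.
The quantized output is
\begin{align}\label{channel}
Y=q(W_1)+\mathrm j\,q(W_2),
\end{align}
where the gain control has been absorbed into the quantizer $q$.

\subsubsection{Decoder}
The receiver outputs
\begin{align}\label{NND}
\hat m=\arg\min_m\sum_{n=1}^N|Y_n-aX_n(m)|^2,
\end{align}
where $a\in\mathbb C$ is chosen to maximize the GMI.

\subsubsection{Quantizer}
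A symmetric quantizer has thresholds $0=\ell_0<\ell_1<\dots<\ell_K=\infty$ and levels $\pm y_k$ with $y_k>0$.
It maps $w$ to $y_k\,\mathrm{sgn}(w)$ when $\ell_{k-1}\le|w|<\ell_k$.
The mid-rise uniform quantizer $q_L$ with loading factor $L>0$ has step size $\ell=L/K$, thresholds $\ell_k=k\ell$ for $k<K$, and
\begin{align}
y_k=\left(k-\tfrac12\right)\ell,\quad k=1,\dots,K.
\end{align}
We set $q_L(0)=\ell/2$, so that $q_L(w)$ is always a level closest to $w$.
An \emph{optimal loading factor} $L^*$ is any maximizer of the GMI over $L>0$; uniqueness is not needed.
We assume $K\ge2$, since for $K=1$ the GMI does not depend on $L$.

\section{Achievable Rate: Reduction to the MSE}

We start from the following formula, which is not specific to quantization.

\textbf{Proposition 1} \cite[Appendix C]{Zhang12}:
\emph{If a memoryless channel $X\to Y$ with $0<\E[|Y|^2]<\infty$ is used with an i.i.d. $\mathcal N_{\mathbb C}(0,\sigma_x^2)$ codebook and the decoder (\ref{NND}), then the GMI, maximized over $a$, equals}
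\begin{align}
I_{\rm GMI}=-\log(1-\Delta),\quad
\Delta=\frac{|\E[XY^*]|^2}{\sigma_x^2\,\E[|Y|^2]}.
\end{align}

For completeness we rederive the rate of \cite[Theorem 1]{ZPZ}.

\textbf{Proposition 2}:
\emph{For the model of Sec. II with any symmetric quantizer $q$,}
\begin{align}\label{rate}
I_{\rm GMI}=\log\frac{1+\SNR}{1+\gamma\,\SNR},\quad
\gamma=1-\frac{(\E[Wq(W)])^2}{\E[q(W)^2]}.
\end{align}

\begin{IEEEproof}
The output $Y$ is a function of $V$, and $\E[X|V]=h^*\sigma_x^2V/(2\sigma_v^2)$.
Hence
\begin{align*}
\E[XY^*]=\frac{h^*\sigma_x^2}{2\sigma_v^2}\E[VY^*]=\frac{h^*\sigma_x^2}{\sigma_v}\E[Wq(W)].
\end{align*}
Since $\E[|Y|^2]=2\E[q(W)^2]$, we get $\Delta=(1-\gamma)\SNR/(1+\SNR)$, and Proposition 1 gives (\ref{rate}).
\end{IEEEproof}

The two sums in \cite{ZPZ} are $\mathcal A=\sqrt{\pi/2}\,\E[Wq(W)]$ and $\mathcal B=(\pi/2)\E[q(W)^2]$, integrated cell by cell.
Thus $\gamma=1-\mathcal A^2/\mathcal B$ is the same parameter as there, but we never need to evaluate the sums.

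Write $\gamma(L)$ for the value of $\gamma$ when $q=q_L$.
By (\ref{rate}), the optimal loading factors are the minimizers of $\gamma(L)$, regardless of the SNR.
We compare $\gamma(L)$ with the MSE
\begin{align}
D(L)=\E[(W-q_L(W))^2].
\end{align}

\textbf{Lemma 1} (cf. \cite{ZPZ2}):
\emph{For $K\ge2$, an optimal loading factor exists, and every optimal loading factor minimizes $D$.}

\begin{IEEEproof}
By least squares, $\gamma(L)$ is the minimum over $c$ of $\E[(W-cq_L(W))^2]$, attained at
$c=\E[Wq_L(W)]/\E[q_L(W)^2]>0$.
For this $c$, the number $cq_L(w)$ is some level of $q_{cL}$, whereas $q_{cL}(w)$ is a closest one.
Therefore
\begin{align}\label{lloyd}
D(cL)\le\gamma(L)\le D(L).
\end{align}
The first inequality is strict if $c\ne1$.
Indeed, since $K\ge2$, for $w$ strictly between $\ell$ and $c\ell$ exactly one of $cq_L(w)$ and $q_{cL}(w)$ equals $c\ell/2$, and the closest level is unique for all but finitely many $w$.

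By (\ref{lloyd}), $\gamma$ and $D$ have the same infimum $\mu$, and $\mu<1$ because $\gamma<1$.
The function $D$ is continuous, tends to $1$ as $L\to0$, and tends to $\infty$ as $L\to\infty$.
So $D$ attains $\mu$, and then so does $\gamma$.
Finally, if $\gamma(L)=\mu$, the first inequality in (\ref{lloyd}) cannot be strict.
Hence $c=1$ and $D(L)=\mu$.
\end{IEEEproof}

\section{High-Resolution Results}

\subsection{Granular and Overload Distortion}

Let $u_L(w)=(|w|-L)_+$ be the amount by which $w$ exceeds the quantization range, and define
\begin{align}
T(L)&=\E[u_L(W)]=2\left(\phi(L)-LQ(L)\right),\\
F(L)&=\frac{L^2}{12K^2}+\E[u_L(W)^2].
\end{align}
The function $F$ is the usual approximation of the MSE: $\ell^2/12$ plus the clipping error.

\textbf{Lemma 2}:
\emph{For every $K$ and every $L>0$, with $\ell=L/K$,}
\begin{align}\label{sandwich}
F(L)\le D(L)\le F(L)+2\ell\,T(L)+\frac{\ell^4}{180}.
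\end{align}

\begin{IEEEproof}
Let $d=d(w)$ be the distance from $w$ to the unbounded grid $\ell(\mathbb Z+\frac12)$, and let $u=u_L(w)$.
We claim that
\begin{align}\label{pointwise}
0\le(w-q_L(w))^2-d^2-u^2\le2\ell u.
\end{align}
If $|w|\le L$, then $u=0$ and $|w-q_L(w)|=d$, so the claim holds.
Otherwise $|w-q_L(w)|=u+\ell/2$, and the middle expression equals
\begin{align*}
\ell u+(\ell/2-d)(\ell/2+d).
\end{align*}
The function $d$ is $1$-Lipschitz and takes its maximum value $\ell/2$ at $\pm L$.
Thus $0\le\ell/2-d\le u$ and $\ell/2+d\le\ell$, which proves (\ref{pointwise}).

Next, $d(w)^2$ has period $\ell$ and equals $(w-\ell/2)^2$ on $[0,\ell]$.
It is the sum of the uniformly convergent Fourier series
\begin{align*}
d(w)^2=\frac{\ell^2}{12}+\sum_{n=1}^\infty\frac{\ell^2}{\pi^2n^2}\cos\frac{2\pi nw}{\ell}.
\end{align*}
For $s>0$, the mean $\E[\cos(sW)]=e^{-s^2/2}$ lies between $0$ and $2/s^2$.
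Consequently,
\begin{align}\label{granular}
0\le\E[d(W)^2]-\frac{\ell^2}{12}\le\sum_{n=1}^\infty\frac{\ell^4}{2\pi^4n^4}=\frac{\ell^4}{180}.
\end{align}
Adding (\ref{granular}) to the expectation of (\ref{pointwise}) gives (\ref{sandwich}).
\end{IEEEproof}

\subsection{Optimal Loading Factor: Explicit Bound and Scaling Law}

The ratio $L/T(L)$ is continuous and strictly increasing from $0$ to $\infty$.
Hence the equation
\begin{align}\label{root}
\tilde L=12K^2\,T(\tilde L)
\end{align}
has a unique positive root, and $\tilde L\to\infty$ as $K\to\infty$.

\textbf{Theorem 1}:
\emph{For the model of Sec. II with $K\ge2$, every optimal loading factor $L^*$ satisfies}
\begin{align}\label{finite}
\left|\frac{L^*}{\tilde L}-1\right|\le\sqrt{\frac3K}.
\end{align}

\begin{IEEEproof}
We have $F'(L)=L/(6K^2)-2T(L)$.
So $F'(\tilde L)=0$, and $F''\ge1/(6K^2)$ because $T$ decreases.
Together with Lemmas 1 and 2, this yields
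\begin{align*}
F(\tilde L)+\frac{(L^*-\tilde L)^2}{12K^2}\le F(L^*)\le D(L^*)\le D(\tilde L).
\end{align*}
Bounding $D(\tilde L)$ by (\ref{sandwich}) and substituting (\ref{root}), we obtain
\begin{align*}
(L^*-\tilde L)^2\le\tilde L^2\left(\frac2K+\frac{\tilde L^2}{15K^2}\right).
\end{align*}
Finally, $u_L(w)\le w^4/L^3$ gives $T(L)\le3/L^3$.
By (\ref{root}), $\tilde L^2\le6K$, so the expression in parentheses is less than $3/K$.
\end{IEEEproof}

The results of \cite{ZPZ} now follow by taking logarithms in (\ref{root}).

\textbf{Theorem 2} (cf. \cite[Theorems 4 and 5]{ZPZ}):
\emph{For the model of Sec. II and each $K\ge2$, let $L^*$ be any optimal loading factor, and let $\hat L$ be the unique positive root of}
\begin{align}\label{hat}
f(L):=L^2+6\ln L-\ln\frac{18}{\pi}=4\ln(2K).
\end{align}
\emph{Then}
\begin{align}\label{law}
\lim_{K\to\infty}\frac{L^*}{2\sqrt{\ln(2K)}}=1,\qquad
\lim_{K\to\infty}(L^*-\hat L)=0.
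\end{align}
\emph{More precisely, $(L^*)^2-\hat L^2\to0$.}

\begin{IEEEproof}
Substitute $u=s/L$ in $T(L)=2\int_0^\infty u\,\phi(L+u)\,\mathrm du$.
By dominated convergence, as $L\to\infty$,
\begin{align*}
T(L)=\frac{2\phi(L)}{L^2}\int_0^\infty s\,e^{-s-s^2/(2L^2)}\,\mathrm ds\sim\frac{2\phi(L)}{L^2}.
\end{align*}
Thus (\ref{root}) gives $24K^2\phi(\tilde L)/\tilde L^3\to1$, or equivalently
\begin{align}\label{logs}
f(\tilde L)=4\ln(2K)+o(1).
\end{align}
Since $f(L)\sim L^2$, we have $\tilde L^2\sim4\ln(2K)$.
With (\ref{finite}), this proves the first limit in (\ref{law}), and also
\begin{align*}
(L^*)^2-\tilde L^2=O\big(K^{-1/2}\ln K\big)\to0.
\end{align*}
Both $L^2$ and $\ln L$ are increasing, so (\ref{hat}) and (\ref{logs}) give
\begin{align*}
|\tilde L^2-\hat L^2|\le|f(\tilde L)-f(\hat L)|\to0.
\end{align*}
Hence $(L^*)^2-\hat L^2\to0$.
Dividing by $L^*+\hat L\to\infty$ gives the second limit in (\ref{law}).
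\end{IEEEproof}

The last assertion of Theorem 2 is equivalent to $24K^2\phi(L^*)/(L^*)^3\to1$.
This is the sharpest relation reached inside the proofs of \cite{ZPZ}, so the shorter argument loses no precision.
The finite-resolution bound (\ref{finite}) has no counterpart there; we do not claim that it is tight.

\section{Conclusion}

The scaling law of the GMI-optimal loading factor, and its refinement, follow from three elementary facts.
Rescaling the levels and rounding again turns the GMI criterion into the MSE.
The MSE lies above a strongly convex function at every step size.
At the minimizer of that function the two nearly agree.
The lower bound uses the mid-rise grid and the positivity of the Gaussian characteristic function, so the argument does not replace the analysis of general source densities in \cite{HN}.

\begin{thebibliography}{11}

\bibitem{HN}
D. Hui and D. L. Neuhoff, ``Asymptotic analysis of optimal fixed-rate uniform scalar quantization,'' \emph{IEEE Trans. Inf. Theory}, vol. 47, no. 3, pp. 957--977, 2001.

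\bibitem{Banner}
R. Banner, Y. Nahshan, E. Hoffer, and D. Soudry, ``Post-training 4-bit quantization of convolution networks for rapid-deployment,'' arXiv:1810.05723, 2018.

\bibitem{KLB}
E. Kennerland, B. Lindoff, and E. Bj\"ornson, ``Analysis of quantization noise suppression gains in digital phased arrays,'' arXiv:2405.00830, 2024.

\bibitem{Zhang12}
W. Zhang, ``A general framework for transmission with transceiver distortion and some applications,'' \emph{IEEE Trans. Commun.}, vol. 60, no. 2, pp. 384--399, 2012; arXiv:1012.1539.

\bibitem{ZPZ}
J. Zhou, S. Pang, and W. Zhang, ``A high-resolution analysis of receiver quantization in communication,'' arXiv:2501.09961, 2025.

\bibitem{ZPZ2}
J. Zhou, S. Pang, and W. Zhang, ``An information-theoretic framework for receiver quantization in communication,'' arXiv:2505.12258, 2025.

\bibitem{Lloyd}
S. P. Lloyd, ``Least squares quantization in PCM,'' \emph{IEEE Trans. Inf. Theory}, vol. 28, no. 2, pp. 129--137, 1982.

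\bibitem{Gao}
J. Gao \emph{et al.}, ``Practical and asymptotically optimal quantization of high-dimensional vectors in Euclidean space for approximate nearest neighbor search,'' \emph{Proc. ACM Manag. Data}, 2025.

\bibitem{Gain}
``Fix the code, tune the gain: A gain--shape family for embedding quantization,'' arXiv:2612.17676, 2026.

\bibitem{SS}
A. B. Sripad and D. L. Snyder, ``A necessary and sufficient condition for quantization errors to be uniform and white,'' \emph{IEEE Trans. Acoust., Speech, Signal Process.}, vol. 25, no. 5, pp. 442--448, 1977.

\bibitem{WKL}
B. Widrow, I. Koll\'ar, and M.-C. Liu, ``Statistical theory of quantization,'' \emph{IEEE Trans. Instrum. Meas.}, vol. 45, no. 2, pp. 353--361, 1996.

\end{thebibliography}

\end{document}
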